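# Wavelet Frame Shrinkage and Monotone Nonlinear Diffusion: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet frame shrinkage and nonlinear diffusion are two standard tools of image restoration. Dong, Jiang, and Shen [*Multiscale Model. Simul.*, 15 (2017), pp. 606–660] linked them by a convergence theorem: under a stability condition on the time step, iterated one-level tight frame shrinkage converges in $L_2$ to the solution of $u_t=\partial_1a_1(\partial_1u)+\partial_2a_2(\partial_2u)$ on the unit square with zero boundary values. Their fluxes $a_\ell$ are smooth, increasing, and Lipschitz, and they assume that smooth data give smooth solutions. We give a short proof that does not need this last assumption. The iteration and the diffusion each satisfy a variational inequality. We test each inequality with a smoothed copy of the other solution and add. Apart from textbook analysis, the proof uses only the well-posedness of the diffusion.

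## 1. Introduction

An image can be denoised by shrinking its wavelet frame coefficients or by evolving it under a nonlinear diffusion, and the two procedures are closely related. In one dimension, Mrázek, Weickert, and Steidl [11] identified a step of shift-invariant Haar shrinkage with an explicit diffusion step, and Jiang [9] extended the correspondence to frames and to higher order equations. For variational models, the passage from frames to the continuum was carried out by Cai, Dong, Osher, and Shen [5].

Dong, Jiang, and Shen [6] developed the correspondence for two-dimensional evolution equations. The correspondence theorems in their section 3 assert consistency (see [6, Remark 3.2]). The result that proves convergence to a PDE is [6, Theorem 4.11], and it is our subject. The only proof of it that we know is the original one, which follows the pattern of Lax and Richtmyer [10]. It assumes that the solution is smooth, expands the nonlinear truncation error, compares two ways of sampling a function by means of a lemma from [5], and combines these steps with stability.

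We prove the theorem, with the same filters, thresholds, time steps, and initial data, from one observation: *contracting a function into the interior of the square and then mollifying it does not increase its energy, discrete or continuous,* provided that the mesh is contracted with it. This has three advantages. First, only linear difference operators are expanded, so there is no nonlinear truncation error to compute. Second, the solution is never evaluated at a point or differentiated in space, so pointwise sampling and the smoothness hypothesis both disappear. Finally, all test functions vanish near the boundary, so no boundary estimate is needed. Like [6, Theorem 4.11], our result concerns monotone fluxes, which excludes the Perona–Malik equation, and it gives no rate.

The ingredients have precedents. The stability argument and the rewriting of shrinkage as an explicit scheme are those of [6]; we reprove both. The closest arguments to ours are those of Bartels, Nochetto, and Salgado [2, Theorem 4.5] and Giga, van Gennip, and Okamoto [8, Theorem 13]. They add a discrete and a continuous variational inequality, for implicit and for time-continuous schemes, respectively; see also [12] for the treatment of time steps. Dilation followed by mollification is classical and appears in [2, Proposition 2.1]. Smoothing is used to compare discrete or nonlocal energies with their limits in [13, 14]. One could also approach the theorem through Mosco convergence [1, 7] and the product formula of Brezis and Pazy [4], but we need neither. Our contribution is a direct argument for the shrinkage algorithm, in which one smoothing operator supplies both test functions.

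Section 2 describes the algorithm and the equation and explains the idea. Section 3 contains the whole proof, ending with Theorem 3.3.

## 2. Preliminaries and main ideas

This section fixes the notation and the assumptions. Let $\Omega=(0,1)^2$. Functions on subsets of $\mathbb R^2$ are extended by zero, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, and adjoints refer to the real space $L_2(\mathbb R^2)$. The diffusion under study is

$$
u_t=\sum_{\ell=1}^2\partial_\ell\big[g_\ell\big((\partial_\ell u)^2\big)\,\partial_\ell u\big]\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(0)=v\in L_2(\Omega). \tag{2.1}
$$

**Assumption 2.1.** For $\ell=1,2$, the flux $a_\ell(\xi):=\xi g_\ell(\xi^2)$ is nondecreasing and Lipschitz with constant $B$.

### 2.1. Iterative wavelet frame shrinkage

**Assumption 2.2.** The filters $q^{(0)},\dots,q^{(L)}$, $L\ge2$, are real, finitely supported sequences on $\mathbb Z^2$ whose symbols satisfy $\sum_{\ell=0}^L|\widehat q^{(\ell)}|^2=1$. For $\ell=1,2$,

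$$
\sum_{j}q^{(\ell)}[j]=0,\qquad \sum_j q^{(\ell)}[j]\,j=c_\ell e_\ell\quad\text{with } c_\ell\ne0,
$$

where $e_1=(1,0)$ and $e_2=(0,1)$.

Let $h=2^{-n}$ be the mesh size and $\tau>0$ the time step. An image is an array supported on $\mathbb O_h=\{j\in\mathbb Z^2:0<j_1,j_2<2^n\}$. We identify it with the step function taking its $j$th value on the cell $hj+[0,h)^2$. These cells tile $\Omega_h=[h,1)^2$, and the discrete norm $(h^2\sum_j|f_j|^2)^{1/2}$ of [6] is then just $\|f\|$.

The frame transform and the shrinkage functions are

$$
W_\ell f=\sum_jq^{(\ell)}[j]\,f(\cdot+hj),\qquad
S_\ell(\xi)=\begin{cases}\xi-\dfrac{\tau}{c_\ell h}\,a_\ell\Big(\dfrac{\xi}{c_\ell h}\Big),&\ell=1,2,\\[4pt] \xi,&\text{otherwise.}\end{cases}
$$

With $\chi_h$ the indicator function of $\Omega_h$, one step of the algorithm is

$$
Gf=\chi_h\sum_{\ell=0}^LW_\ell^*S_\ell(W_\ell f). \tag{2.2}
$$

On images this is the iteration (2.29) of [6] with the thresholds (4.6) given there. The factor $\chi_h$ expresses the boundary condition: the iterates of [6, section 4.1] are supported on $\mathbb O_h$. Formula (2.2) makes sense for every $f\in L_2(\mathbb R^2)$, and we use it in this generality.

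**Assumption 2.3.** The functions $S_1$ and $S_2$ are Lipschitz with constant $1$.

This holds, for instance, when $\tau B\le2c_\ell^2h^2$ for $\ell=1,2$. Assumptions 2.1, 2.2, and 2.3 follow from Assumptions 4.1, 4.2, and 4.5 of [6], respectively.

Data are sampled by

$$
(T_hf)_j=\int f(hj+hy)\,\phi(y)\,dy,\qquad j\in\mathbb O_h,
$$

where $\phi\in L_2(\mathbb R^2)$ has compact support and integral $1$. In [6], $\phi$ is a tensor-product B-spline.

### 2.2. Nonlinear diffusion and its energy

For $\ell=1,2$, let $F_\ell(\xi)=\int_0^\xi a_\ell$, which is convex and nonnegative. Put

$$
D_\ell^sf=\frac1{c_\ell s}\sum_jq^{(\ell)}[j]\,f(\cdot+sj)\quad(s>0),\qquad D^0_\ell=\partial_\ell,\qquad
E_s(f)=\sum_{\ell=1}^2\int_{\mathbb R^2}F_\ell(D^s_\ell f).
$$

Here $f\in L_2(\mathbb R^2)$ if $s>0$, and $f\in H^1(\mathbb R^2)$ if $s=0$.

As in [6], the solution of (2.1) is the one provided by nonlinear semigroup theory. To specify it, let $E$ be the largest lower semicontinuous function on $L_2(\Omega)$ with $E\le E_0$ on $H^1_0(\Omega)$, that is,

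$$
E(f)=\inf\Big\{\liminf_{m\to\infty}E_0(f_m):\ f_m\in H^1_0(\Omega),\ \|f_m-f\|\to0\Big\}.
$$

This function is convex, nonnegative, and finite on a dense set. For such a function, the standard well-posedness theorem [3, Théorèmes 3.1, 3.2, 3.6] says the following.

*For each $v\in L_2(\Omega)$ there is a unique $u\in C([0,\infty);L_2(\Omega))$, locally absolutely continuous on $(0,\infty)$, such that $u(0)=v$ and, for almost every $t$, $E(u(t))<\infty$ and*

$$
\langle u',u-w\rangle\le E(w)-E(u)\qquad\text{for all }w\in L_2(\Omega). \tag{2.3}
$$

*The maps $M_t:v\mapsto u(t)$ are nonexpansive. If $E(v)<\infty$, then $u\in H^1(0,t_e;L_2(\Omega))$ for every $t_e>0$.*

Since $E(0)=0$, we have $M_t0=0$ and hence $\|u(t)\|\le\|v\|$.

*Remark 2.4.* This notion of solution agrees with the usual one. Suppose that $u$ solves (2.1) weakly, with $u(t)\in H_0^1(\Omega)$ for almost every $t$ and with the continuity in time stated above. Classical solutions that are smooth up to the boundary are of this kind. For $w\in H^1_0(\Omega)$, convexity gives

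$$
\langle u',u-w\rangle=\sum_\ell\langle a_\ell(\partial_\ell u),\partial_\ell w-\partial_\ell u\rangle\le E_0(w)-E_0(u)\le E_0(w)-E(u).
$$

Passing to the limit in $w$ yields (2.3), so $u(t)=M_tv$.

### 2.3. Difference from earlier approaches

This subsection is motivation only. The iterates of $G$ satisfy an analogue of (2.3) with $E_h$ in place of $E$. One would like to insert each solution into the other's inequality and add, so that the energies cancel. In [2, 8] this rests on the hypothesis that the continuous energy of a discrete solution is at most its discrete energy, up to a small error. That hypothesis is not available here. A step function can have $E=\infty$, and the first-order filters of the piecewise linear framelets annihilate a checkerboard. We therefore smooth *both* test functions. The smoothing error of the discrete solution need not be small in norm, because it is paired with the fixed function $u'$ and the smoothing can be moved onto $u'$.

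Smoothing also avoids a difficulty of the truncation error approach. The consistency estimate [6, Proposition 4.3] concerns functions that are smooth on all of $\mathbb R^2$, and the zero extension of a solution usually is not. Take $g_1=g_2=1$, the piecewise linear framelets, and $v=\sin\pi x_1\sin\pi x_2$. The stencil at $(h,x_2)$ reaches the column $x_1=-h$, where it finds $0$ in place of $-\sin\pi h\sin\pi x_2$. Away from the corners, the initial truncation error at $(h,x_2)$ therefore has size $\pi\sin(\pi x_2)/(4h)+O(1)$. Its discrete $L_2$ norm is at least of order $h^{-1/2}$, so a proof by truncation errors needs an additional argument at the boundary.

## 3. Convergence analysis

Assumptions 2.1–2.3 are in force throughout this section. Constants $C$ depend only on $B$ and the filters. Constants $C_\varepsilon$ may also depend on the mollifier $\rho_\varepsilon$ introduced below.

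### 3.1. Consistency of the energies

For $s>0$, the operator $D_\ell^s$ has the Fourier multiplier $m_\ell(s\omega)/s$, where $m_\ell(\omega)=c_\ell^{-1}\sum_jq^{(\ell)}[j]e^{ij\cdot\omega}$. Assumption 2.2 gives $|m_\ell(\omega)|\le C|\omega|$ and $|m_\ell(\omega)-i\omega_\ell|\le C|\omega|^2$ on $\mathbb R^2$. Hence

$$
\|D^s_\ell f\|=\|(D^s_\ell)^*f\|\le C\|\nabla f\|,\qquad \|D_\ell^sf-\partial_\ell f\|\le Cs\|f\|_{H^2}. \tag{3.1}
$$

Let $0<\varepsilon<1/4$, $\lambda=1-4\varepsilon$, and $z=(\frac12,\frac12)$. Let $\rho_\varepsilon\ge0$ be a smooth function of integral $1$ supported in $\{|x|\le\varepsilon\}$. Define $J=J_\varepsilon$ by

$$
Jf=\rho_\varepsilon*Rf,\qquad Rf(x)=\lambda f\Big(z+\frac{x-z}\lambda\Big).
$$

For $f\in L_2(\Omega)$, the function $Jf$ is smooth, is supported in $[\varepsilon,1-\varepsilon]^2$, and satisfies $\|Jf\|_{H^2}\le C_\varepsilon\|f\|$. As usual for dilations and mollifiers, $\|J\|\le1$ and $Jf\to f$ in $L_2$ as $\varepsilon\to0$. Also $J^*f\to f$, because $\|J^*f-f\|^2\le2\|f\|^2-2\langle f,Jf\rangle$.

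**Lemma 3.1.** *For every $f\in L_2(\Omega)$,*

$$
E(Jf)\le E_h(f)+C_\varepsilon h\|f\|^2\qquad\text{and}\qquad E_h(Jf)\le E(f)+C_\varepsilon h\|f\|^2 .
$$

*Proof.* We have $D_\ell^{\lambda s}Rf(x)=(D_\ell^sf)(z+(x-z)/\lambda)$, and convolution commutes with $D_\ell^{\lambda s}$. Jensen's inequality and a change of variables give

$$
E_{\lambda s}(Jf)\le E_{\lambda s}(Rf)=\lambda^2E_s(f)\le E_s(f). \tag{3.2}
$$

This holds for $s>0$, and also for $s=0$ if $f\in H_0^1(\Omega)$. Next, $|F_\ell(\xi)-F_\ell(\eta)|\le B(|\xi|+|\eta|)|\xi-\eta|$, so (3.1) and the Cauchy–Schwarz inequality give

$$
|E_s(Jf)-E_0(Jf)|\le Cs\|Jf\|_{H^2}^2\le C_\varepsilon s\|f\|^2. \tag{3.3}
$$

The first claim follows from $E(Jf)\le E_0(Jf)$, (3.3) with $s=\lambda h$, and (3.2) with $s=h$.

The function $f\mapsto E_0(Jf)$ is continuous on $L_2(\Omega)$, and by (3.2) it is at most $E_0$ on $H_0^1(\Omega)$. By the definition of $E$, it follows that $E_0(Jf)\le E(f)$ for all $f\in L_2(\Omega)$. Now (3.3) with $s=h$ gives the second claim. ∎

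### 3.2. Stability

**Lemma 3.2.**

1. *$G$ is nonexpansive on $L_2(\mathbb R^2)$, and $G0=0$.*
2. *For $f,w\in L_2(\Omega_h)$,*
$$
\Big\langle\frac{Gf-f}\tau,\,f-w\Big\rangle\le E_h(w)-E_h(f). \tag{3.4}
$$
3. *If $v\in C_c^\infty(\Omega)$ is supported in $\Omega_h$, then $\|G^{k+1}v-G^kv\|\le C\tau\|v\|_{H^2}$ for all $k\ge0$.*

*Proof.* By Assumption 2.2, $\sum_\ell W_\ell^*W_\ell=I$, so $W=(W_0,\dots,W_L)$ is an isometry. Thus $G$ is a composition of nonexpansive maps that send $0$ to $0$, which proves part 1. The same identity turns (2.2) into

$$
\frac{Gf-f}{\tau}=-\chi_h\sum_{\ell=1}^2(D_\ell^h)^*a_\ell(D^h_\ell f),\qquad f\in L_2(\Omega_h). \tag{3.5}
$$

The left side of (3.4) therefore equals $\sum_\ell\langle a_\ell(D_\ell^hf),D_\ell^hw-D_\ell^hf\rangle$, and part 2 follows from the convexity of $F_\ell$.

By part 1, it suffices to prove part 3 for $k=0$. This follows from (3.5), since by (3.1)

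$$
\|(D_\ell^h)^*a_\ell(D_\ell^hv)\|\le C\|\nabla[a_\ell(D_\ell^hv)]\|\le CB\|D^h_\ell\nabla v\|\le C\|v\|_{H^2}.\qquad∎
$$

### 3.3. Convergence

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $h,\tau\to0$ subject to Assumption 2.3. Then, for every $v\in L_2(\Omega)$ and $t_e>0$,*

$$
\max_{0\le k\tau\le t_e}\|G^kT_hv-M_{k\tau}v\|\to0. \tag{3.6}
$$

*Moreover, for every $t\ge0$,*

$$
\|T_hM_tv-G^kT_hv\|\to0\qquad\text{whenever }k\tau\to t. \tag{3.7}
$$

The conclusion of [6, Theorem 4.11] is (3.7) with $k=\lfloor t/\tau\rfloor+1$.

*Proof. Step 1: smooth data, without sampling.* Let $v\in C_c^\infty(\Omega)$ and $u(t)=M_tv$. Fix $\varepsilon$, and take $h\le\varepsilon$ so small that $v$ is supported in $\Omega_h$. For $k\tau\le t<(k+1)\tau$, put

$$
V(t)=G^kv,\qquad U(t)=G^kv+\frac{t-k\tau}{\tau}\,(G^{k+1}v-G^kv).
$$

Then $U'=(GV-V)/\tau$. By Lemma 3.2, with $A=C\|v\|_{H^2}$,

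$$
\|V\|\le\|v\|,\qquad\|U'\|\le A,\qquad\|U-V\|\le A\tau .
$$

Take $f=V$ and $w=Ju$ in (3.4), which is allowed because $h\le\varepsilon$. Take $w=JV$ in (2.3). Adding the two inequalities and using Lemma 3.1, we obtain, for almost every $t$,

$$
\langle U',V-Ju\rangle+\langle u',u-JV\rangle\le\big[E_h(Ju)-E(u)\big]+\big[E(JV)-E_h(V)\big]\le2C_\varepsilon h\|v\|^2 .
$$

The left side is the first line of the right side of the identity

$$
\begin{aligned}
\frac12\frac{d}{dt}\|U-u\|^2={}&\langle U',V-Ju\rangle+\langle u',u-JV\rangle\\
&+\langle U'-u',U-V\rangle+\langle U',Ju-u\rangle+\langle J^*u'-u',V\rangle .
\end{aligned}
$$

Since $U(0)=u(0)$ and $u\in H^1(0,t_e;L_2(\Omega))$, integration gives

$$
\begin{aligned}
\frac12\max_{[0,t_e]}\|U-u\|^2\le{}&2C_\varepsilon h\,t_e\|v\|^2+A\tau\int_0^{t_e}\big(A+\|u'\|\big)\,dt\\
&+\int_0^{t_e}\big(A\|Ju-u\|+\|v\|\,\|J^*u'-u'\|\big)\,dt .
\end{aligned}
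$$

For fixed $\varepsilon$, the first two terms tend to $0$ as $h,\tau\to0$. The last term does not depend on $h$ or $\tau$, and it tends to $0$ as $\varepsilon\to0$ by dominated convergence. Hence

$$
\max_{0\le k\tau\le t_e}\|G^kv-M_{k\tau}v\|\to0\qquad\text{for every }v\in C_c^\infty(\Omega). \tag{3.8}
$$

*Step 2: sampled $L_2$ data.* By the Cauchy–Schwarz inequality, $h^2|(T_hf)_j|^2\le\|\phi\|^2\int_{hj+h\operatorname{supp}\phi}|f|^2$. These domains of integration have bounded overlap, so the operators $T_h$ are uniformly bounded on $L_2(\Omega)$. For $f\in C_c^\infty(\Omega)$ we have $T_hf\to f$ uniformly, because $\int\phi=1$. By density, $\|T_hf-f\|\to0$ for every $f\in L_2(\Omega)$.

Now let $v\in L_2(\Omega)$ and $w\in C_c^\infty(\Omega)$. Since $G$ and $M_t$ are nonexpansive,

$$
\|G^kT_hv-M_{k\tau}v\|\le\|T_hv-w\|+\|G^kw-M_{k\tau}w\|+\|w-v\| .
$$

By (3.8), the upper limit of the maximum in (3.6) is at most $2\|v-w\|$, which can be made arbitrarily small. This proves (3.6). Finally, (3.7) follows from (3.6) with $t_e>t$, because $T_hM_tv\to M_tv$ and $M_{k\tau}v\to M_tv$. ∎
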